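# Conversions That Preserve the Success Rate of Side-Channel Attacks

Claude

*Autonomous unpublished manuscript*

### A Classification for Additive Key Mixing and a Sharp Inequality for Effective Perceived Information

**Abstract.** Ito, Ueno, and Homma (TCHES 2022) identified temperature scaling as the only conversion of a profiled model that preserves all key ranks. They asked what happens if only the success rate (SR) is preserved, and conjectured that their effective perceived information (EPI) bounds the SR. We study both problems when the target value is a bijective function of $K+T$, with key and plaintext uniform in a finite abelian group of order $M$, as in the first round of AES. For models satisfying a mild regularity condition, we prove that the conversions preserving the SR on all devices are exactly those that apply a separate temperature to each independent factor of the model. Preserving the guessing entropy forces a single temperature. If the set of traces is finite, equality on one device suffices, for almost every device. We also determine all optimal models of an aperiodic device with positive leakage densities. We then prove that every model has EPI at least $(1-\rho)\log\frac{M}{M-1}$, where $\rho=\lim_m(1-\mathrm{SR}_m)^{1/m}$, and that this inequality is sharp. The conjectured finite-trace bound is false, even for optimal models under Gaussian leakage.

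**Keywords:** Side-channel analysis · Success rate · Perceived information · Temperature scaling · Optimal distinguisher

## 1 Introduction

### 1.1 Background

**Evaluation of profiled attacks.** A profiled side-channel attack ranks key candidates with a model $r(z\mid x)$ of a secret intermediate value given a trace. Its quality is measured by the success rate (SR) and the guessing entropy (GE). Both are expensive to estimate, so evaluators would like to infer them from the cross-entropy of the model, or equivalently from its perceived information (PI).

**Effective perceived information.** Temperature scaling changes the PI without changing any key rank [IUH21]. Ito, Ueno, and Homma [IUH22] therefore defined the EPI as the supremum of the PI over all temperatures. Their main justification is the theorem that no other conversion preserves all key ranks. They left two problems open.

1. Can a conversion preserve the SR without preserving the ranks, so that the EPI is not determined by the SR?
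2. Does the EPI bound the SR in the way that mutual information does [dCGRP19]?

**Later and related work.** The same authors subsequently bounded the SR by the latent perceived information (LPI), the mutual information between the intermediate value and the features computed by the model. They used it to give conditions under which their conjecture holds [IUH25]. For classification from a single observation, Mattei and Loureiro [ML26] showed that temperature scaling is the only *linear* recalibration that preserves hard predictions.

In coding theory, the EPI is the generalized mutual information of a mismatched decoder. That quantity is an achievable rate but not in general a converse bound [SGSM20], and scaling bit metrics separately is a known way to increase it [NL11]. To our knowledge, these works neither classify the SR-preserving conversions nor determine what the EPI alone implies about the SR.

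### 1.2 Our contribution

All results concern targets $\pi(K+T)$, where $\pi$ is a bijection and $K,T$ are uniform in a finite abelian group of order $M$. The first two assume that the original model is *regular* (Definition 1). This holds, for example, if no ratio of the probabilities of two distinct labels is constant in the trace. The converted model is any positive conditional distribution.

- **Classification (Theorem 2).** A conversion preserves the SR on every device if and only if it applies one temperature to each independent factor of the model. Every other conversion strictly lowers the SR on some device. Preserving the GE forces a single temperature. Thus the hypothesis of [IUH22] on all individual ranks can be replaced by a one-sided inequality between expectations.
- **One device suffices (Theorem 3).** For a finite set of traces and almost every device, equality of the SR curves on that device already gives the same conclusion. There, the SR curve determines the EPI of a model that does not factor, and determines a factorwise version of the EPI in general.
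- **All optimal models (Theorem 4).** For an aperiodic device with positive densities, we find all models that give an optimal distinguisher. We also find the infimum and the maximum of their EPI.
- **A sharp SR–EPI inequality (Theorems 5 and 6).** The EPI of any model limits the exponential rate at which its failure probability decays, and we determine the best such limit. In contrast, an arbitrarily small EPI is compatible with an SR arbitrarily close to one for every number of traces. This disproves the conjecture of [IUH22].

### 1.3 Paper organization

Section 2 fixes the setting. Section 3 classifies the conversions and the optimal models. Section 4 proves the SR–EPI inequality. Section 5 gives the counterexamples and proves sharpness, and Section 6 concludes. Appendix A contains the probabilistic part of the classification.

## 2 Preliminaries

### 2.1 Notation

We write $\log$ and $\ln$ for the logarithms to bases $2$ and $e$, and $\Phi$ for the standard normal distribution function.

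Let $G$ be a finite abelian group of order $M\ge2$. The key $K$ and the plaintexts $T_1,T_2,\dots$ are independent and uniform on $G$. A bijection $\pi$, such as an S-box, only relabels the outputs of a model, so we take the intermediate values to be $Z_j=K+T_j$.

Traces lie in a nonzero $\sigma$-finite measure space $(\mathcal X,\mu)$. Identities between functions of a trace are understood $\mu$-almost everywhere. A *device* $P$ is a family of probability densities $P(\cdot\mid z)$, $z\in G$, with respect to $\mu$. Each trace $X_j$ is drawn independently from $P(\cdot\mid Z_j)$. The pairs $(Z_j,X_j)$ are then i.i.d. copies of a pair $(Z,X)$ with $Z$ uniform.

A *model* is a measurable conditional distribution $r(z\mid x)>0$. We put
$$\ell(z,x)=\ln r(z\mid x),\qquad \Delta_d\ell(z,x)=\ell(z,x)-\ell(z+d,x),$$
and use $\ell'$ for a second model $r'$. A *period* of $r$ is an element $d$ with $\Delta_d\ell=0$, and $r$ is *aperiodic* if its only period is $0$. Likewise, a device is aperiodic if no $d\ne0$ satisfies $P(\cdot\mid z+d)=P(\cdot\mid z)$ for all $z$.

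### 2.2 Evaluation metrics

With $m$ traces, the candidate $K+k$ has score $S_m(k)=\sum_{j=1}^m\ell(Z_j+k,X_j)$. Candidates of maximal score are called *top keys*. As in [IUH22], ties count against the attacker:
$$\mathrm{rank}_m=1+\#\{k\ne0:S_m(k)\ge S_m(0)\},$$
$$\mathrm{SR}_m(r;P)=\Pr(\mathrm{rank}_m=1),\qquad \mathrm{GE}_m(r;P)=\mathbb E\,\mathrm{rank}_m .$$
We omit the arguments when they are clear.

### 2.3 Optimal distinguisher

Call $r$ *optimal for $m$ traces* if choosing one of its top keys uniformly at random has the largest success probability among all distinguishers. Let $p(z\mid x)$ be the true posterior of the device. The posterior probability of a key $k$ is proportional to $\prod_jp(k+T_j\mid X_j)$ (see [HRG14, IUH21]). Hence $r$ is optimal for $m$ traces exactly when, almost surely, each top key of $r$ is a top key of $p$.

### 2.4 Effective perceived information

Temperature scaling is the conversion $\mathscr H_\beta[r](z\mid x)=r(z\mid x)^\beta/\sum_{z'}r(z'\mid x)^\beta$. The PI and EPI are
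$$J_r=\log M+\mathbb E\log r(Z\mid X),\qquad J_r^*=\sup_{\beta\ge0}J_{\mathscr H_\beta[r]}.$$
Including $\beta=0$ does not change the supremum when $J_r$ is finite, which is assumed in [IUH22]. With $W_d=\Delta_d\ell(Z,X)$, we have
$$J_{\mathscr H_\beta[r]}=-\mathbb E\log\frac{1+\sum_{d\ne0}e^{-\beta W_d}}{M}.\tag{1}$$
Conjecture 1 of [IUH22] asserts that
$$\xi(\mathrm{SR}_m)\le mJ_r^*,\qquad \xi(s)=\log M-(1-s)\log(M-1)-H_2(s),\tag{2}$$
where $H_2$ is the binary entropy. That paper works in the class $\mathcal R$ of models with finite PI that almost surely give distinct probabilities to distinct labels. Our counterexamples belong to $\mathcal R$.

## 3 Conversions that preserve SR and GE

### 3.1 Review of the rank-preservation theorem

**Theorem 1** (Ito, Ueno, and Homma [IUH22, Theorem 2]). *Two models $r,r'\in\mathcal R$ give every key candidate the same rank, for every number of attack traces, if and only if $r'=\mathscr H_\beta[r]$ for some $\beta>0$.*

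Its proof uses a functional equation for a map applied to each log-probability. An assumption on the SR gives no such equation, because it averages over datasets and involves only the first rank. Our proofs do not use Theorem 1.

### 3.2 Factorwise scaling

**Definition 1** (Regular model). A model $r$ is *regular* if it is aperiodic and, for all $z,z'\in G$,
$$\ell(z,\cdot)-\ell(z',\cdot)\text{ is constant}\quad\Longrightarrow\quad\ell(z,\cdot)=\ell(z',\cdot).\tag{3}$$

For example, $r$ is regular if each label is its unique most likely label on some set of positive measure. Some such assumption is needed. On $G=\mathbb F_2$, the constant models $(0.6,0.4)$ and $(0.4,0.6)$ have the same SR and GE on every device, although they order the keys oppositely.

**Definition 2** (Factorwise scaling). A decomposition $G=G_1\oplus\dots\oplus G_c$ into nonzero subgroups *splits* $r$ if
$$r(z\mid x)=\prod_{i=1}^c r_i(z_i\mid x),$$
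where $z_i$ is the component of $z$ in $G_i$ and $r_i$ is the corresponding marginal. In that case, each model $\prod_i\mathscr H_{\beta_i}[r_i]$ with all $\beta_i>0$ is a *factorwise scaling* of $r$. If only the decomposition with $c=1$ splits $r$, then $r$ is *indecomposable*.

Expand $\ell(z,x)=\sum_{\chi\in\widehat G}\hat\ell_\chi(x)\chi(z)$ in the characters of $G$, and let $E$ be the set of nontrivial $\chi$ with $\hat\ell_\chi\ne0$. We use two immediate facts.

- An element $d$ is a period if and only if $\chi(d)=1$ for all $\chi\in E$.
- A decomposition splits $r$ if and only if $E\subset\bigcup_i\widehat G_i$, where $\widehat G_i$ consists of the characters trivial on all $G_j$ with $j\ne i$.

**Lemma 1.** *A factorwise scaling does not change the set of top keys. If $r$ is aperiodic, one of its splittings refines all the others, and every factorwise scaling of $r$ is aperiodic with the same finest splitting.*

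*Proof.* The score is a sum of functions of the separate components of the key. Scaling multiplies each summand by a positive number and adds a constant, so the maximizers are unchanged.

If $r$ is aperiodic, then $E$ generates $\widehat G$. Given two splittings $(G_i)$ and $(G'_j)$, the subgroups $\widehat G_i\cap\widehat G'_j$ cover $E$, so they generate $\widehat G$. Their sum is direct. After zero summands are discarded, the dual decomposition of $G$ splits $r$ and refines both splittings. A splitting with the most summands therefore refines every other one.

An element $d$ is a period of a product model exactly when each $d_i$ is a period of the $i$-th factor. Thus a factorwise scaling $r'$ is aperiodic. It is split by the finest splitting of $r$. Since $r$ is also a factorwise scaling of $r'$, the two finest splittings coincide. ∎

The next lemma recognizes a factorwise scaling from score differences.

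**Lemma 2.** *Let $r$ be aperiodic and let $D\subset G\setminus\{0\}$ generate $G$. Suppose that for each $d\in D$ there is $\beta_d>0$ with $\Delta_d\ell'=\beta_d\Delta_d\ell$. Then $r'$ is a factorwise scaling of $r$. If $D=G\setminus\{0\}$, then $r'=\mathscr H_\beta[r]$ for some $\beta>0$.*

*Proof.* List the distinct values of $\beta_d$ as $\alpha_1,\dots,\alpha_c$, and put
$$G_i=\{d\in G:\Delta_d(\ell'-\alpha_i\ell)=0\}.$$
These are nonzero subgroups, and together they generate $G$. For $d\in G_i$, taking Fourier coefficients gives
$$(1-\chi(d))(\hat\ell'_\chi-\alpha_i\hat\ell_\chi)=0.$$
Since the $\alpha_i$ are distinct, each $\chi\in E$ is nontrivial on at most one $G_i$.

Suppose that $d_1+\dots+d_c=0$ with $d_i\in G_i$. For $\chi\in E$, at most one of the numbers $\chi(d_i)$ differs from $1$, and their product is $1$. All of them therefore equal $1$. Each $d_i$ is then a period, so $d_i=0$. It follows that $G=\bigoplus_iG_i$ and that this decomposition splits $r$.

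The function $\ell'(z,x)-\sum_i\alpha_i\ln r_i(z_i\mid x)$ is invariant under translation by every $G_i$, so it depends only on $x$. Normalization gives $r'=\prod_i\mathscr H_{\alpha_i}[r_i]$. If $D=G\setminus\{0\}$, then $G$ is both the union and the direct sum of the $G_i$, which forces $c=1$. ∎

### 3.3 Classification

The main step is to derive the pointwise identities of Lemma 2 from averaged performance.

**Proposition 1.** *Let $r$ be regular, let $r'$ be any model, and let $\mathcal M$ be an infinite set of positive integers. Assume that one of the following holds.*

- *(S) $\mathrm{SR}_m(r';P)\ge\mathrm{SR}_m(r;P)$ for all $m\in\mathcal M$ and all devices $P$.*
- *(G) $\mathrm{GE}_m(r';P)\le\mathrm{GE}_m(r;P)$ for all $m\in\mathcal M$ and all devices $P$.*

*Then there is a generating set $D\subset G\setminus\{0\}$ such that $\Delta_d\ell'=\beta_d\Delta_d\ell$, with $\beta_d>0$, for every $d\in D$. Under (G), one can take $D=G\setminus\{0\}$.*

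The proof is in Appendix A. It first uses the law of large numbers to determine score differences up to a bias depending on the label. It then removes the bias by applying the central limit theorem to devices on which two keys nearly tie.

**Theorem 2** (Main theorem). *Let $r$ be a regular model and $r'$ any model. The following are equivalent.*

1. *$r'$ is a factorwise scaling of $r$.*
2. *$\mathrm{SR}_m(r';P)=\mathrm{SR}_m(r;P)$ for all $m$ and all devices $P$.*
3. *There are infinitely many $m$ such that $\mathrm{SR}_m(r';P)\ge\mathrm{SR}_m(r;P)$ for all devices $P$.*

*The following are also equivalent.*

4. *$r'=\mathscr H_\beta[r]$ for some $\beta>0$.*
5. *$\mathrm{GE}_m(r';P)=\mathrm{GE}_m(r;P)$ for all $m$ and all devices $P$.*
6. *There are infinitely many $m$ such that $\mathrm{GE}_m(r';P)\le\mathrm{GE}_m(r;P)$ for all devices $P$.*

*Proof.* Lemma 1 gives $1\Rightarrow2$. A single temperature acts on the scores by an increasing affine map, which gives $4\Rightarrow5$. The implications $2\Rightarrow3$ and $5\Rightarrow6$ are trivial. Proposition 1 and Lemma 2 give $3\Rightarrow1$ and $6\Rightarrow4$. ∎

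No factor of a regular model is uniform, so a factorwise scaling with unequal $\beta_i$ is not of the form $\mathscr H_\beta[r]$. It therefore changes the GE, and hence the ranks, on some device. This answers the first question of [IUH22] in our setting: *a regular model has a conversion that preserves the SR on all devices but not the ranks if and only if it is decomposable.* If $G$ is cyclic of prime-power order, every model is indecomposable.

For quantized traces, we need not vary the device. When $\mathcal X$ is finite and $\mu$ is the counting measure, the devices form a product of simplices, which we equip with Lebesgue measure.

**Theorem 3.** *Let $\mathcal X$ be finite, with the counting measure. There is a null set of devices, independent of the models, outside which every device $P$ has the following property. For every regular $r$ and every model $r'$:*

- *$\mathrm{SR}_m(r';P)=\mathrm{SR}_m(r;P)$ for infinitely many $m$ if and only if $r'$ is a factorwise scaling of $r$;*
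- *$\mathrm{GE}_m(r';P)=\mathrm{GE}_m(r;P)$ for infinitely many $m$ if and only if $r'=\mathscr H_\beta[r]$ for some $\beta>0$.*

*Proof.* Fix $x_0\in\mathcal X$ and use the numbers $P(x\mid z)$, $x\ne x_0$, as coordinates. Let $\mathcal N$ be the union of the zero sets of all nonzero polynomials in these coordinates with rational coefficients. It is a countable union of null sets.

For any model, both $\mathrm{SR}_m$ and $\mathrm{GE}_m$ have the form
$$M^{-m}\sum_{z^m,x^m}a(z^m,x^m)\prod_{j=1}^mP(x_j\mid z_j),$$
where the $a(z^m,x^m)$ are integers independent of $P$. They are thus polynomials with rational coefficients. If two of them agree at some $P\notin\mathcal N$, they agree on all devices. Theorem 2 now applies. ∎

This identifies the version of the EPI that the SR determines. For an aperiodic model whose finest splitting has factors $r_1,\dots,r_c$, define the *factorwise EPI*
$$J_r^\sharp=\sum_{i=1}^cJ^*_{r_i},$$
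where $r_i$ is evaluated as a model of the component $Z_i\in G_i$.

**Corollary 1.** *Let $\mathcal X$ and $P$ be as in Theorem 3, and let $r$ be regular. Every model with the same SR curve as $r$ on $P$ has factorwise EPI equal to $J_r^\sharp$, and the supremum of the PI over these models is $J_r^\sharp$. If $r$ is indecomposable, all these models have the same EPI.*

*Proof.* By Theorem 3 and Lemma 1, these models are exactly the products $\prod_i\mathscr H_{\beta_i}[r_i]$, and they share their finest splitting. The PI of a product is the sum of the PIs of its factors. The EPI of each factor is unchanged by scaling. ∎

### 3.4 Optimal distinguishers and their EPI

It is known that each $\mathscr H_\beta[p]$, $\beta>0$, is optimal [IUH21]. Theorem 2 gives the complete list, without requiring $\mathcal X$ to be finite.

**Theorem 4.** *Let $P$ be an aperiodic device with $P(x\mid z)>0$ for all $z$ and almost all $x$, and let $p$ be its posterior.*

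1. *A model is optimal for infinitely many $m$ if and only if it is a factorwise scaling of $p$. It is then optimal for every $m$.*
2. *Let $Z_1,\dots,Z_c$ be the components of $Z$ in the finest splitting of $p$, and put $I_i=I(Z_i;X)$. Over the models in part 1, the maximum of the EPI is $\sum_iI_i=I(Z;X)$, and its infimum is $\min_iI_i$.*

*Proof.* The posterior $p$ is aperiodic. If $p(z\mid\cdot)=\gamma\,p(z'\mid\cdot)$, then $P(\cdot\mid z)=\gamma P(\cdot\mid z')$, and integration gives $\gamma=1$. Hence $p$ is regular.

Factorwise scalings of $p$ are optimal by Lemma 1. Conversely, suppose that $r$ is optimal for $m$ traces. Almost surely under $P$, whenever the correct key is the unique top key of $p$, it is also the unique top key of $r$. Since the densities of $P$ are positive, this remains true almost surely under every other device $P'$. Therefore $\mathrm{SR}_m(r;P')\ge\mathrm{SR}_m(p;P')$ for all $P'$, and Theorem 2 proves part 1.

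For part 2, let $j_i(t)$ be the PI of $\mathscr H_t[p_i]$:
$$j_i(t)=\log|G_i|+t\,\mathbb E\log p_i(Z_i\mid X)-\mathbb E\log\sum_{u\in G_i}p_i(u\mid X)^t .$$
This function is finite, continuous and concave on $[0,\infty)$. It satisfies $j_i(0)=0$, and its maximum is $j_i(1)=I_i$. In particular, it is nonnegative on $[0,1]$.

The EPI of $\prod_i\mathscr H_{\beta_i}[p_i]$ is $\sup_t\sum_ij_i(t\beta_i)$. This is at most $\sum_iI_i=J_p=I(Z;X)$, with equality for $p$. Taking $t=1/\max_i\beta_i$ shows that it is at least $\min_iI_i$.

Finally, suppose that $I_1$ is the smallest of the $I_i$. Since $p_1$ is positive and not uniform,
$$a=\mathbb E\log\frac{\max_up_1(u\mid X)}{p_1(Z_1\mid X)}>0,\qquad j_1(t)\le\log|G_1|-at.$$
Take $\beta_1=1$ and $\beta_i=\varepsilon$ for $i\ge2$. There is a $t_0$, independent of $\varepsilon$, beyond which $\sum_ij_i(t\beta_i)$ is negative. On $[0,t_0]$, this sum converges uniformly to $j_1(t)$ as $\varepsilon\to0$. The EPI therefore tends to $I_1$. ∎

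## 4 A sharp SR–EPI inequality

### 4.1 Failure exponent

The exponential decay of the failure probability was proposed as a measure of attack performance by Guilley, Heuser, and Rioul [GHR15]. We use the Cramér–Chernoff theorem in the following form, which needs no moment assumption [Bah71, Theorem 3.1]. For i.i.d. real random variables $Y_j$,
$$\lim_{m\to\infty}\Pr(Y_1+\dots+Y_m\le0)^{1/m}=\inf_{s\ge0}\mathbb Ee^{-sY_1}.$$
Failure is the union of the $M-1$ events $\{S_m(0)-S_m(d)\le0\}$. Hence the following limit exists:
$$\rho:=\lim_{m\to\infty}(1-\mathrm{SR}_m)^{1/m}=\max_{d\ne0}\ \inf_{s\ge0}\mathbb Ee^{-sW_d}.\tag{4}$$

### 4.2 Relation between EPI and the failure exponent

In (4), each wrong key has its own parameter $s$, whereas the EPI allows only one temperature. The following lemma combines these parameters.

**Lemma 3.** *Let $b=M\ln\frac M{M-1}$. For $d\ne0$, let $u_d>0$ and $\theta_d\ge0$, with $\sum_d\theta_d=1$. Then*
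$$\ln\frac{1+\sum_{d\ne0}u_d^{\,b\theta_d}}{M}\le\frac bM\sum_{d\ne0}\theta_d(u_d-1).$$

*Proof.* The left side is convex in $\theta$, being a log-sum-exp function, and the right side is linear in $\theta$. It suffices to check the vertices of the simplex. There the claim reads
$$F(u):=Me^{b(u-1)/M}-(M-1)-u^b\ge0\qquad(u>0).$$
We have $F(0)=F(1)=0$ and $1<b<M/(M-1)$. The derivative $F'(u)$ has the sign of
$$\psi(u)=\frac bM(u-1)-(b-1)\ln u.$$
The function $\psi$ is strictly convex, with $\psi(0+)=\infty$, $\psi(1)=0$ and $\psi'(1)=1-b(M-1)/M>0$. Thus there is $u_0\in(0,1)$ such that $F$ increases on $(0,u_0)$, decreases on $(u_0,1)$, and increases on $(1,\infty)$. Hence $F\ge0$. ∎

**Theorem 5** (SR–EPI inequality). *For every device and every model,*
$$J_r^*\ge(1-\rho)\log\frac M{M-1}.$$

*Proof.* If $\rho=1$, the claim is $J_r^*\ge0$, which holds by taking $\beta=0$. Otherwise, fix $\rho'\in(\rho,1)$. By (4), for each $d\ne0$ there is $s_d>0$ such that $u_d=e^{-s_dW_d}$ satisfies $\mathbb Eu_d\le\rho'$. Put
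$$\beta=\frac{b}{\sum_{d\ne0}s_d^{-1}},\qquad\theta_d=\frac{\beta}{bs_d}.$$
Then $\sum_d\theta_d=1$ and $u_d^{\,b\theta_d}=e^{-\beta W_d}$. Equation (1) and Lemma 3 give
$$J_r^*\ge\frac b{M\ln2}\sum_{d\ne0}\theta_d(1-\mathbb Eu_d)\ge(1-\rho')\log\frac M{M-1}.$$
Let $\rho'$ decrease to $\rho$. ∎

For an AES key byte, Theorem 5 gives $\rho\ge1-178\,J_r^*$. It is thus informative when the EPI is small, and vacuous once $J_r^*\ge\log\frac M{M-1}$. For $M=2$ and $r=p$, it reduces to the known inequality that the symmetric capacity and the Bhattacharyya parameter of a binary-input channel sum to at least one [Ari09].

## 5 Counterexamples to the finite-trace conjecture

### 5.1 An optimal model under Gaussian leakage

Let $G=\mathbb F_2^8$. Suppose that the $i$-th bit of $Z=K\oplus T$ leaks as $(-1)^{Z_i}+N_i$, where the $N_i$ are independent centered Gaussians whose variance $\sigma^2$ is any positive integer. The posterior splits into the eight bits. Each of its factorwise scalings is optimal, belongs to $\mathcal R$, and has
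$$\mathrm{SR}_m=\Phi(\sqrt m/\sigma)^8.$$

Take $m=6\sigma^2$. Since $\Phi(\sqrt6)>0.992$, we have $\mathrm{SR}_m>0.93$ and $\xi(\mathrm{SR}_m)>7$. On the other hand, the capacity of the Gaussian channel gives
$$mI_i\le\frac m2\log(1+\sigma^{-2})\le\frac3{\ln2}<4.33.$$
By Theorem 4, some optimal model satisfies
$$mJ_r^*<4.4<7<\xi(\mathrm{SR}_m).$$
Thus (2) fails for an optimal model at arbitrarily high noise levels. Moreover, the EPI of optimal models on this device varies by a factor arbitrarily close to eight.

### 5.2 Sharpness of the inequality

The preceding example exploits a splitting. The next one does not, so it also refutes (2) with $J_r^\sharp$ in place of $J_r^*$.

**Theorem 6.** *For every $G$, every $\gamma\in(0,1)$ and every $\varepsilon>0$, there are a device with finitely many possible traces and a regular indecomposable model $r\in\mathcal R$ such that*
$$J_r^*\le\gamma\log\frac M{M-1},\qquad 1-\mathrm{SR}_m\le\min\{\varepsilon,\ (1-\gamma+\varepsilon)^m\}\quad\text{for all }m\ge1.$$

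*Proof.* Fix $a\in G\setminus\{0\}$ and a small $\delta\in(0,1-\gamma)$. Put $\eta=\delta/M$ and choose distinct numbers $c_d\in(0,\eta]$ for $d\ne0$. Let $Y$ be independent of $Z$ and take the values $1,0,-1$ with probabilities $\gamma$, $1-\gamma-\delta$ and $\delta$. The trace is $X=(Z,Y)$. Define the model by
$$r(z+d\mid(z,y))\propto e^{-w_d(y)},\qquad w_0(y)=0,\qquad w_d(y)=c_d+y\,\mathbb 1_{\{d=a\}}\quad(d\ne0).$$
Then $W_d=w_d(Y)$.

For each $y$, the numbers $w_d(y)$ are distinct, so $r\in\mathcal R$. The label $z$ is the unique most likely label at the trace $(z,0)$, so $r$ is regular. Suppose that $r$ had a splitting with nonzero elements $d,d'$ in different summands. Then
$$w_a(y)-w_{a+d}(y)-w_{a+d'}(y)+w_{a+d+d'}(y)=0$$
for every $y$. This is impossible, because only the first term depends on $y$. Hence $r$ is indecomposable.

Only the candidate $K+a$ can cause a failure, and only if $\sum_jY_j<0$. This event has probability at most $m\delta$. By Markov's inequality, its probability is also at most
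$$\big(\mathbb E\,\delta^{Y/2}\big)^m\le(1-\gamma+2\sqrt\delta)^m.$$
Require $2\sqrt\delta\le\min\{\varepsilon,\gamma/2\}$. Since $\sup_m\min\{m\delta,(1-\gamma/2)^m\}\to0$ as $\delta\to0$, both claimed bounds on $1-\mathrm{SR}_m$ hold for small $\delta$.

For every $\beta\ge0$, we have $1+\sum_{d\ne0}e^{-\beta W_d}\ge e^{-\beta\eta}(M-1+e^{-\beta Y})$. The arithmetic–geometric mean inequality gives $(M-1+e^\beta)/M\ge e^{\beta/M}$. By (1),
$$\begin{aligned}(\ln2)\,J_{\mathscr H_\beta[r]}&\le\beta\eta-\gamma\ln\frac{M-1+e^{-\beta}}M-\delta\ln\frac{M-1+e^{\beta}}M\\&\le\beta\eta+\gamma\ln\frac M{M-1}-\frac{\delta\beta}M=\gamma\ln\frac M{M-1}.\end{aligned}$$
Taking the supremum over $\beta$ completes the proof. ∎

Theorems 5 and 6 together show that, for $0<J<\log\frac M{M-1}$,
$$\inf\{\rho:J_r^*\le J\}=1-\frac{J}{\log\frac M{M-1}},$$
where the infimum ranges over trace spaces, devices and models.

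Theorem 6 also shows that there are no $m\ge1$, $J>0$ and $s<1$ for which $J_r^*\le J$ implies $\mathrm{SR}_m\le s$. In particular, no constant factor repairs (2). In this example the output of the model determines $Z$, so its LPI is $\log M$. The LPI bound then places no restriction on the SR, whereas Theorem 5 determines $\rho$ to within $\varepsilon$.

## 6 Conclusion

For targets of the form $\pi(K+T)$, we showed that the SR across devices determines a regular model up to one temperature per independent factor, and that the GE determines it up to a single temperature. With finitely many possible traces, almost every single device suffices. The EPI does not satisfy the conjectured finite-trace bound, but it does give a sharp bound on the asymptotic failure rate.

We have not treated other selection functions, such as last-round Hamming-distance targets. Theorem 3 also uses exact equality of success rates, and we do not prove a version for approximately equal SR curves.

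## Appendix A: Proof of Proposition 1

Step 3 below adapts the classical observation that polytopes with the same normal cones have parallel corresponding edges (cf. [She63]). Gaussian approximation of key scores, used in Step 4, is standard in side-channel analysis [LPR+14].

**Step 1: A family of devices.** Choose a probability measure $Q$ equivalent to $\mu$ under which all $\ell(z,\cdot)$ and $\ell'(z,\cdot)$ have finite third absolute moments. To obtain one, take any probability measure equivalent to $\mu$, weight it by $\exp(-\sum_z(|\ell(z,x)|+|\ell'(z,x)|))$, and normalize.

Let $\nu$ be the product of the uniform distribution on $G$ with $Q$, and write $\langle h,f\rangle=\mathbb E_\nu[hf]$. Let $V$ be the space of $h\in L^\infty(\nu)$ with $\int h(z,x)\,Q(dx)=0$ for all $z$, and let $B$ be its open unit ball. Each $h\in B$ defines a device
$$P_h(dx\mid z)=(1+h(z,x))\,Q(dx).$$
Testing against $h(z,x)=\mathbb 1_{\{z=z_0\}}(\mathbb 1_A(x)-Q(A))$ shows that, for $f\in L^1(\nu)$,
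$$\langle h,f\rangle=0\text{ for all }h\in V\quad\Longleftrightarrow\quad f\text{ depends only on }z.\tag{5}$$

Define continuous linear forms on $V$ by $L_k(h)=\langle h,\ell(\cdot+k,\cdot)\rangle$, and define $L'_k$ likewise. Then
$$\mathbb E_{P_h}\ell(Z+k,X)=\mathbb E_\nu\ell+L_k(h).$$
The translate $h^a(z,x)=h(z+a,x)$ satisfies
$$L_k(h^a)=L_{k-a}(h),\qquad L'_k(h^a)=L'_{k-a}(h).\tag{6}$$

The forms $L_k$ are pairwise distinct. Indeed, if $L_k=L_{k+d}$, then $\Delta_d\ell$ depends only on $z$, by (5). It vanishes by (3), and aperiodicity gives $d=0$.

The forms $L'_k$ are also pairwise distinct. To see this, choose $h\in B$ with all $L_k(h)$ distinct, and translate it so that $L_0(h)$ is the largest. By the law of large numbers, $\mathrm{SR}_m(r;P_h)\to1$ and $\mathrm{GE}_m(r;P_h)\to1$. Since $1-\mathrm{SR}_m\le\mathrm{GE}_m-1$, either hypothesis gives $\mathrm{SR}_m(r';P_h)\to1$ along $\mathcal M$. If two of the forms $L'_k$ coincided, (6) would give $L'_0=L'_d$ for some $d\ne0$. Then $\Delta_d\ell'$ would have mean zero under $P_h$. Either it vanishes almost surely or the central limit theorem applies. In both cases $\limsup_m\mathrm{SR}_m(r';P_h)\le1/2$, a contradiction.

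Finally, no three of the $L_k$ are collinear. The form $L_k$ is represented by the centered function
$$\ell(z+k,x)-\int\ell(z+k,x')\,Q(dx').$$
By (5), a linear relation among the forms is also a relation among these functions. The functions all have the same norm in $L^2(\nu)$, and a line meets a sphere in at most two points. The same argument applies to the $L'_k$.

**Step 2: Comparison of mean scores.** Let $\mathcal A$ be the finite set of hyperplanes $\ker(L_k-L_{k'})$ and $\ker(L'_k-L'_{k'})$, for $k\ne k'$. Call $h\in B$ *generic* if it lies on none of them. The generic points form an open dense subset of $B$ that is invariant under the translations $h\mapsto h^a$.

For generic $h$, the rank of the correct key under $r$ converges almost surely to the position of $0$ in the decreasing ordering of $(L_k(h))_k$. The same holds for $r'$ and $L'$.

Under (S), it follows that if $0$ maximizes $L_k(h)$, then it also maximizes $L'_k(h)$. By (6), the two families have the same maximizer at every generic point.

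Under (G), the position of $0$ for $L'$ is at most its position for $L$. By (6), this holds for every key. The positions have the same sum in both orderings, so the orderings coincide at every generic point.

**Step 3: Two-key ties.** For $d\ne0$, put $H_d=\ker(L_0-L_d)$. Call $h_0\in B$ a *tie point for $d$* if:

- it lies on $H_d$ and on no other hyperplane of $\mathcal A$;
- $L'_0-L'_d=\beta_d(L_0-L_d)$ for some $\beta_d>0$;
- in case (S), the key $0$ maximizes both $L_k(h_0)$ and $L'_k(h_0)$.

Let $D$ be the set of $d$ that have a tie point.

Under (G), the forms $L_0-L_d$ and $L'_0-L'_d$ have the same sign on a dense subset of $B$, so they are positively proportional. The set $H_d\cap B$ is not covered by finitely many other hyperplanes. Hence $D=G\setminus\{0\}$.

Under (S), we show that $D$ generates $G$. Given $a\in G$, use (6) to choose generic points with maximizers $0$ and $a$. After a small perturbation of the second point, the segment joining them meets no intersection of two distinct hyperplanes of $\mathcal A$. Indeed, the excluded second endpoints lie in the finitely many closed hyperplanes spanned by the first endpoint and such an intersection.

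Suppose that the common maximizer changes from $k$ to $k'$ at a point of this segment. Both $L_k-L_{k'}$ and $L'_k-L'_{k'}$ change from positive to negative there. They therefore have the same kernel and are positively proportional. By continuity, $k$ maximizes both families at that point. Translating the point by $-k$ gives a tie point for $k'-k$. Summing these differences along the segment expresses $a$ as a sum of elements of $D$.

Now let $h_0$ be a tie point for $d$, in either case. No $k\notin\{0,d\}$ has $L_k(h_0)=L_0(h_0)$. Otherwise $L_0-L_k$ would have kernel $H_d$, making $L_0,L_d,L_k$ collinear. The same holds for $L'$. Two consequences follow.

- The tie points for $d$ form a relatively open subset of $H_d$.
- The number $n$ of keys strictly above $0$ at $h_0$ is the same for $L$ and $L'$. Under (S), it is zero. Under (G), this follows by comparing the orderings at a nearby generic point.

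**Step 4: Comparison of variances.** Fix $d\in D$, and put $W=\Delta_d\ell$ and $W'=\beta_d^{-1}\Delta_d\ell'$. Both have mean zero under $\nu$, and
$$\langle h,W\rangle=\langle h,W'\rangle=(L_0-L_d)(h)\qquad(h\in V).\tag{7}$$
Let $h_0$ be any tie point for $d$. Choose $v\in V$ with $\langle v,W\rangle=1$. For $t\in\{1,-1\}$, put $h_m=h_0+tv/\sqrt m$, which lies in $B$ for large $m$.

Consider $m$ traces from $P_{h_m}$. The density of $(Z,X)$ with respect to $\nu$ is at most $2$, so the moments up to order three of all score increments are uniformly bounded. By Chebyshev's inequality, with probability tending to one, each key outside $\{0,d\}$ compares with $0$ as its mean score does at $h_0$. On that event, the rank under $r$ is
$$n+2-\mathbb 1_{\{\sum_jW(Z_j,X_j)>0\}}.$$

The mean of $W$ under $P_{h_m}$ is $t/\sqrt m$. Its variance tends to $\sigma^2=\mathbb E_{P_{h_0}}W^2$, which is positive because $W\ne0$ and $1+h_0>0$. Lyapunov's central limit theorem gives
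$$\Pr\Big(\sum_jW(Z_j,X_j)>0\Big)\longrightarrow\Phi(t/\sigma).$$
The same statements hold for $r'$, with $\sigma'^2=\mathbb E_{P_{h_0}}W'^2>0$.

Applying either hypothesis to $P_{h_m}$ for $m\in\mathcal M$ now gives $\Phi(t/\sigma')\ge\Phi(t/\sigma)$. As this holds for both signs of $t$, we obtain $\sigma=\sigma'$. Thus
$$\mathbb E_{P_{h_0}}[W'^2-W^2]=0\quad\text{for every tie point }h_0\text{ for }d.\tag{8}$$

**Step 5: Removal of the bias.** By (5) and (7), we have $W'(z,x)=W(z,x)+u(z)$ for some function $u$. Put
$$f=W'^2-W^2=2uW+u^2.$$
By (8), the affine function $h\mapsto\mathbb E_\nu f+\langle h,f\rangle$ vanishes on a nonempty relatively open subset of $H_d$, and hence on all of $H_d$. Therefore $\mathbb E_\nu f=0$ and $\langle\cdot,f\rangle=\lambda\langle\cdot,W\rangle$ for some real $\lambda$.

By (5), the function $g=f-\lambda W$ depends only on $z$. It has mean zero under $\nu$, and
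$$(2u(z)-\lambda)\,W(z,x)=g(z)-u(z)^2.$$
The left side vanishes for every $z$. This is clear if $2u(z)=\lambda$. Otherwise $W(z,\cdot)$ is constant, and so it is zero by (3).

Thus $g=u^2$. Since $\mathbb E_\nu g=0$, we conclude that $u=0$. This proves $\Delta_d\ell'=\beta_d\Delta_d\ell$ for every $d\in D$. ∎
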